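# Logarithmic Regret for Exp-Concave Losses with Two-Point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concave losses admit $O(d\log T)$ regret when their gradients are observed. It has been open whether the regret stays logarithmic when the learner sees only two function values per round. We show that it does, and that the optimal rate is $\Theta(d^2\log T)$. More generally, with $m+1$ values per round and $1\le m\le d$, the optimal rate is $\Theta((d^2/m)\log T)$. For $\alpha$-exp-concave, $G$-Lipschitz losses on a ball of diameter $D$ with $\alpha GD\le1$, our upper and lower bounds match up to universal constants at every horizon. The algorithm is an online Newton method. It learns the metric in which it probes the loss, and it removes the spurious curvature that random probing creates. For smooth losses, the same algorithm replaces $\log T$ by the logarithm of the gradient variation.

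## 1 Introduction

Curvature makes online learning fast. Square loss, logistic loss and the logarithmic loss of portfolio selection are curved only along their gradients, so they are exp-concave but not strongly convex. This is enough for the Online Newton Step (ONS) to achieve $O(d\log T)$ regret [1].

When gradients are unavailable, a standard substitute is to evaluate each loss at two points [2]. For convex losses this preserves the $\sqrt T$ rate, and for strongly convex losses it preserves the $\log T$ rate. For exp-concave losses, two questions have remained.

**(i)** Is logarithmic regret possible with two points? The method of Agarwal, Dekel and Xiao [2] uses $d+1$ points to reconstruct the whole gradient. With two points, the best worst-case bound we know of is the $O(\sqrt{dT})$ bound for general convex losses [3, 4].

**(ii)** If it is possible, what is the optimal dependence on the dimension, and can the bound adapt to slowly varying losses? Yu, Yan and Zhao [5] recently improved the two-point gradient-variation bounds for convex and strongly convex losses. They list the exp-concave case as open, even in the worst case.

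### Contributions

We answer both questions with one algorithm, the Debiased Online Newton Step (`D-ONS`). With $m+1$ evaluations per round, its regret is
$$O\Big(\Big(\frac1\alpha+GD\Big)\frac{d^2}{m}\log T\Big).$$
Two-point feedback is the case $m=1$. The bound needs no smoothness.

When the losses are smooth, the same algorithm has regret logarithmic in their gradient variation $V_T$, with no other dependence on $T$. It knows neither $V_T$ nor the smoothness constant.

We also prove a matching lower bound. For $d\ge2$ and $\alpha GD\le1$, the minimax regret on a Euclidean ball is
$$\Theta\left(\min\left\{GDT,\ \ GD\sqrt{\frac{dT}{m}},\ \ \frac{d^2}{\alpha m}\log\Big(e+\frac{m\alpha^2G^2D^2T}{d^3}\Big)\right\}\right).\tag{1}$$
At long horizons, two-point feedback therefore costs a factor of order $d$ over full information. For general convex losses the factor is $\sqrt d$.

## 2 Preliminaries and background

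Let $d\ge2$ and $1\le m\le d$. The domain $\mathcal K\subset\mathbb R^d$ is convex and compact, has diameter at most $D$, and contains the ball of radius $r_0>0$ about the origin. Our bounds do not depend on $r_0$.

In round $t$, an adversary chooses a loss $f_t:\mathcal K\to\mathbb R$, possibly using the queries of earlier rounds. The loss is $G$-Lipschitz and $\alpha$-exp-concave, meaning that $e^{-\alpha f_t}$ is concave. The learner chooses $y_t^0,\dots,y_t^m\in\mathcal K$ simultaneously and observes their losses. It knows $\mathcal K,G,\alpha$ and $T$. Its regret is
$$\mathrm{Reg}_T=\max_{x\in\mathcal K}\ \mathbb E\sum_{t=1}^T\Big(\frac1{m+1}\sum_{i=0}^m f_t(y_t^i)-f_t(x)\Big).$$
For an oblivious adversary this is the usual expected regret.

A loss is $L$-smooth if its gradient is $L$-Lipschitz. The gradient variation of a sequence of smooth losses is
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

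Put $\gamma=\frac12\min\{\alpha,1/(GD)\}$ and $\psi(u)=u-\gamma u^2/2$. We use exp-concavity through the following inequality from [1], reproved in Appendix A. If $f_t$ is differentiable at $y$, then
$$f_t(y)-f_t(x)\le\psi\big(\langle\nabla f_t(y),y-x\rangle\big)\qquad\text{for all }x\in\mathcal K.\tag{2}$$

### Background and related work

With full information, ONS has regret $O(\gamma^{-1}d\log T)$ [1], and Chiang et al. [6] replaced $T$ by $V_T$ for smooth losses. With one function value per round, regret of order $\sqrt T$ is unavoidable even for smooth, strongly convex losses [7]. Two values are thus the fewest for which a logarithmic rate is possible.

Multi-point feedback was introduced in [2]. The optimal rates for convex losses are due to Duchi et al. [3] and Shamir [4]. Chiang, Lee and Lu [8] gave the first two-point gradient-variation bounds. These were improved in [5] to $\tilde O(d^{3/2}\sqrt{V_T})$ for convex losses and $O(d\log(dV_T))$ for strongly convex losses.

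Several of our ingredients have earlier counterparts. Sampling from an ellipsoid determined by the regularizer goes back to [9], and Hazan and Levy [10] shrink the ellipsoid using known strong convexity. One-point Newton methods [11, 12] estimate the Hessian of a smoothed loss and obtain $\sqrt T$ regret. We instead estimate the outer product of a gradient that is never observed, and every error has to be logarithmic.

Our gradient predictor is a learned control variate of the kind used in [8, 13]. Shoham et al. [14] tune a scalar parameter of an unbiased gradient estimator online to control its cumulative second moment. Here the tuned parameters are a matrix and a vector. The iterate is updated by the single-projection optimistic step of [15].

## 3 Debiased Online Newton Step

We first reduce function evaluations to directional derivatives, and then design the algorithm in that model.

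**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, and $\Pi_{\mathcal E}$ for the orthogonal projection onto a subspace $\mathcal E$. Logarithms are natural, and $C,c$ are positive universal constants. Throughout,
$$q=d/m\in[1,d].$$

**Directional feedback.** Round $t$ of the *directional game* has three steps.

1. The learner chooses $x_t\in\mathcal K$.
2. The environment chooses a hidden, possibly random vector $g_t$ with $\|g_t\|\le G$. It may use the entire past.
3. Using fresh randomness, the learner draws an $m$-dimensional subspace $\mathcal E_t$ and observes $\Pi_{\mathcal E_t}g_t$.

For a run of this game, define
$$\mathcal R=\max_{x\in\mathcal K}\mathbb E\sum_{t=1}^T\psi(\langle g_t,x_t-x\rangle),\qquad \Gamma=\sum_{t=2}^T\mathbb E\|g_t-g_{t-1}\|^2,\qquad Y=\sum_{t=1}^T\mathbb E\|x_{t+1}-x_t\|^2 .$$

**Lemma 3.1.** *Every learner for the directional game can be converted into a learner that uses $m+1$ function values per round, with the following property. For each adversary there is a directional environment such that*
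$$\mathrm{Reg}_T\le\mathcal R+6GD .$$
*If the losses are $L$-smooth, this environment also satisfies $\Gamma\le4\,\mathbb EV_T+4L^2(Y+D^2)+20G^2$.*

The conversion takes finite differences at a randomly perturbed point. It is given in Appendix A.

**Gradient estimates.** Fix a metric $A\succ0$ and a predictor $h\in\mathbb R^d$, and let $r=g-h$. Let $P$ be the orthogonal projection onto a uniformly random $m$-dimensional subspace. We probe $\mathcal E=A^{-1/2}\operatorname{range}(P)$ and define
$$\hat r=q\,A^{1/2}PA^{-1/2}r,\qquad s=\|\hat r\|_{A^{-1}}^2,\qquad \nu=\|r\|_{A^{-1}}^2.\tag{3}$$
The learner can compute $\hat r$ and $s$, because $PA^{-1/2}g=PA^{-1/2}\Pi_{\mathcal E}g$. The vector $h+\hat r$ is an unbiased estimate of $g$ for every $A$ and $h$, so both can be adjusted during play.

### 3.1 Debiasing the curvature at a fixed metric

ONS builds its metric from outer products of gradients. The next lemma describes what happens when those gradients are estimated.

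**Lemma 3.2.** *Let $a=1+\frac{(d-2)(d-m)}{m(d+2)(d-1)}\in[1,2]$. Then*
$$\mathbb E\hat r=r,\qquad \mathbb Es=q\nu,\qquad \mathbb E[\hat r\hat r^\top]=a\,rr^\top+\frac{q-a}{d}\,\nu A.\tag{4}$$
*Moreover,*
$$\operatorname{Cov}(\hat r)\preceq rr^\top+\frac qd\,\nu A,\qquad \mathbb Es^2\le3q^2\nu^2,\qquad \mathbb E[s\,\hat r\hat r^\top]\preceq15q\nu^2A.\tag{5}$$

The last term of (4) adds curvature in every direction, including directions in which the loss is flat. Inequality (2) cannot pay for it. However, this term is a multiple of the known matrix $A$, and its coefficient can be estimated from $s$. We can therefore remove it by discounting $A$.

**Corollary 3.3.** *Let $\eta>0$ and $\kappa=\frac1d\big(1-\frac1{2q}\big)$. Define*
$$B=(1-\kappa\eta s)A+\eta\,\hat r\hat r^\top,\qquad M=A^{-1/2}(B-A)A^{-1/2},\qquad v=A^{-1/2}r .$$
*Then:*

- *(a) $\mathbb EB-A\preceq2\eta\big(rr^\top-\frac{\nu}{4d}A\big)$.*
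- *(b) $\operatorname{tr}\mathbb EM=\eta\nu/2$ and $\mathbb EM\succeq\eta\big(vv^\top-\frac{3\nu}{2d}I\big)$.*
- *(c) $\mathbb E[M^2]\preceq18q\eta^2\nu^2I$.*

Both statements are proved in Appendix B.1. By (a), the discount removes slightly more than the spurious curvature. The surplus will pay for noise in the predictor. By (b), $\log\det A$ still grows to first order, and this growth will bound the cumulative second moment of the estimates.

### 3.2 Learning the metric and the predictor online

**Keeping the metric stable.** Repeated discounting could make $A$ nearly singular. We monitor $\operatorname{tr}A^{-1}$ and add a multiple of the identity whenever it crosses a threshold. We call this a *repair*. The expected number of repairs is logarithmic.

**Learning the predictor.** The predictor takes a small step towards each gradient estimate. It is then shortened to length $G$ if it is longer, an operation we denote by $\operatorname{clip}_G$.

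The parameters are
$$\eta=\frac{\gamma}{256},\qquad \lambda=\frac{dq}{\eta D^2},\qquad \mu=\frac1{48q},\qquad \kappa=\frac1d\Big(1-\frac1{2q}\Big).\tag{6}$$

> **Algorithm 1: `D-ONS`**
>
> Start from any $x_1\in\mathcal K$, with $A_1=\lambda I$ and $h_1=0$. For $t=1,\dots,T$:
>
> 1. Draw a uniformly random rank-$m$ orthogonal projection $P_t$. Probe $\mathcal E_t=A_t^{-1/2}\operatorname{range}(P_t)$.
> 2. Compute $\hat r_t=qA_t^{1/2}P_tA_t^{-1/2}(g_t-h_t)$ and $s_t=\|\hat r_t\|^2_{A_t^{-1}}$.
> 3. Set $B_t=(1-\kappa\eta s_t)A_t+\eta\,\hat r_t\hat r_t^\top$.
> 4. Set $J_t=\mathbf 1\{\operatorname{tr}B_t^{-1}>2d/\lambda\}$ and $A_{t+1}=B_t+J_t\lambda I$.
> 5. Set $h_{t+1}=\operatorname{clip}_G(h_t+\mu\hat r_t)$.
> 6. Set $x_{t+1}=\arg\min_{x\in\mathcal K}\big\{\langle\hat r_t+h_{t+1},x\rangle+\frac12\|x-x_t\|^2_{A_{t+1}+\lambda I}\big\}$.

A round needs a constant number of $d\times d$ matrix operations and one projection onto $\mathcal K$ in a quadratic norm. Our main result is the following. Its proof is in Appendix B.2.

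**Theorem 3.4.** *Algorithm 1, converted by Lemma 3.1, uses $m+1$ function values per round and guarantees*
$$\mathrm{Reg}_T\le C\,\frac{d^2}{m\gamma}\log\Big(e+\frac{m\gamma^2G^2D^2T}{d^3}\Big).\tag{7}$$
*If the losses are also $L$-smooth, the same algorithm guarantees*
$$\mathrm{Reg}_T\le C\,\frac{d^2}{m\gamma}\log\Big(e+\frac{\gamma^2D^2(\mathbb EV_T+L^2D^2)}{dm}\Big).\tag{8}$$

The factor $d^2/m$ has two sources. One factor $d$ comes from the log-determinant, as in ONS. The other factor, $q=d/m$, is the inflation of the second moment in (4). At $m=d$ we recover the full-information rates of [1, 6].

## 4 A matching lower bound

Neither factor can be avoided, even for square losses.

**Theorem 4.1.** *Let $\mathcal K$ be a Euclidean ball of diameter $D$, let $\alpha GD\le1$, and let $\rho\in[\alpha GD/d,\,1]$. For every learner there is a fixed sequence of $G$-Lipschitz, $\alpha$-exp-concave, $(G/D)$-smooth quadratic losses on which*
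$$\mathrm{Reg}_T\ge c\,GD\,\frac{d}{m\rho}\log\Big(1+\frac{m\rho^2T}{d}\Big).$$

The hard losses depend on $x$ through one random linear form, whose coefficient vector has a small unknown mean. Each round reveals that vector only on a subspace of dimension at most $m+1$. Because the vector is nearly isotropic, exp-concavity contributes curvature of order only $\alpha G^2/d$ to the expected loss.

The proof is in Appendix C. It adapts the van Trees argument [16] to these partial observations, and uses the curvature of the ball as in [17].

**Corollary 4.2.** *On a Euclidean ball of diameter $D$ with $\alpha GD\le1$, the minimax regret is given by (1), for all $d\ge2$, $1\le m\le d$ and $T\ge1$.*

*Suppose in addition that the losses must be $(G/D)$-smooth with $V_T\le V$, where $d^6/(\alpha D)^2\le V\le4G^2T$. Then the minimax regret is $\Theta\big(\frac{d^2}{\alpha m}\log(\alpha^2D^2V)\big)$.*

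## 5 Discussion

Two function values per round suffice for logarithmic regret on exp-concave losses. At long horizons, the optimal regret decreases in inverse proportion to $m$ until it reaches the full-information rate at $m=d$.

The results have three limitations. First, the guarantees hold in expectation against a fixed comparator. We do not prove a high-probability bound, or a bound against a comparator chosen in hindsight when the adversary is adaptive. Second, when $\alpha GD\gg1$, the upper bound remains logarithmic but carries the factor $GD$ familiar from ONS, and we do not claim that this factor is necessary. Exponential weights removes it under full information [1]. Third, the algorithm needs a lower bound on $\alpha$. Whether it can adapt to unknown $\alpha$ at no extra cost is a natural next question.

## A From function values to directional derivatives

We first verify (2). Let $u=\langle\nabla f_t(y),y-x\rangle$, so that $|2\gamma u|\le1$. Since $2\gamma\le\alpha$, the function $e^{-2\gamma f_t}$ is concave. Its tangent inequality at $y$ gives
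$$e^{2\gamma(f_t(y)-f_t(x))}\le1+2\gamma u .$$
Now apply $\log(1+v)\le v-v^2/4$, which holds on $(-1,1]$.

We also need a fact about translated balls. If $\xi$ is uniform on a ball of radius $R$ in $\mathbb R^d$, then
$$\operatorname{TV}(\xi,\xi+u)\le\frac{d\|u\|}{2R}.\tag{9}$$
This is trivial if $\|u\|\ge2R$. Otherwise the two balls share a ball of radius $R-\|u\|/2$, and Bernoulli's inequality gives (9).

**Proof of Lemma 3.1.**

*The conversion.* We perturb at two scales, as in [3]. Put $\delta=1/T$ and $\omega=r_0\delta^4/(4d^3)$. Suppose the directional learner chooses $x_t$ and $\mathcal E_t$, and let $b_{t,1},\dots,b_{t,m}$ be an orthonormal basis of $\mathcal E_t$. Draw fresh independent vectors $\xi_t,\zeta_t$ uniformly from the unit ball, and query
$$y_t^0=(1-\delta)x_t+\tfrac12\delta r_0\xi_t,\qquad y_t^i=y_t^0+\omega b_{t,i}\quad(1\le i\le m).$$
These points are at distance less than $\delta r_0$ from $(1-\delta)x_t$, so they lie in the interior of $\mathcal K$. Let $\phi_{t,i}=(f_t(y_t^i)-f_t(y_t^0))/\omega$. Give the directional learner the feedback $\operatorname{clip}_G(p_t)$, where
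$$p_t=(1-\delta)\sum_{i=1}^m\phi_{t,i}b_{t,i}+\delta G\,\Pi_{\mathcal E_t}\zeta_t .$$

*An ideal process.* Almost surely, the convex function $f_t$ is differentiable at all the query points. The ideal process forms its queries by the same rule, but gives the feedback $\Pi_{\mathcal E_t}g_t$, where
$$g_t=(1-\delta)\nabla f_t(y_t^0)+\delta G\zeta_t .$$
We have $\|g_t\|\le G$, and $g_t$ is conditionally independent of $\mathcal E_t$ given the past. So the ideal process is a run of the directional game.

*Coupling the two processes.* Let $e_{t,i}=\phi_{t,i}-\langle\nabla f_t(y_t^0),b_{t,i}\rangle$. By convexity,
$$0\le e_{t,i}\le\langle\nabla f_t(y_t^0+\omega b_{t,i})-\nabla f_t(y_t^0),\,b_{t,i}\rangle .$$
Directional derivatives lie in $[-G,G]$. Averaging over $\xi_t$ and using (9) therefore gives $\mathbb E_{\xi_t}e_{t,i}\le2Gd\omega/(\delta r_0)$. Hence $e_t=(1-\delta)\sum_ie_{t,i}b_{t,i}$ satisfies $\mathbb E_{\xi_t}\|e_t\|\le2Gd^2\omega/(\delta r_0)$. Also,
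$$p_t=\Pi_{\mathcal E_t}\Big[(1-\delta)\nabla f_t(y_t^0)+\delta G\Big(\zeta_t+\frac{e_t}{\delta G}\Big)\Big].$$

Suppose the two processes agree before round $t$, and use the same $f_t,\xi_t,\mathcal E_t$ in both. By (9), their copies of $\zeta_t$ can be coupled so that $p_t$ equals the ideal feedback except with probability at most $d\|e_t\|/(2\delta G)$. When they are equal, clipping has no effect.

The probability of a first disagreement in round $t$ is thus at most $d^3\omega/(\delta^2r_0)=\delta^2/4$. The processes agree throughout with probability at least $1-1/(4T)$. The realized regret lies in $[-GDT,GDT]$ and $V_T\in[0,4G^2T]$. So the expectations of these two quantities differ between the processes by at most $GD/2$ and $G^2$, respectively.

*Regret in the ideal process.* We have $\|y_t^0-x_t\|\le\delta D$ and $\|g_t-\nabla f_t(y_t^0)\|\le2\delta G$. The function $\psi$ is $\frac32$-Lipschitz on $[-GD,GD]$. By (2), for every $i$ and $x$,
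$$f_t(y_t^i)-f_t(x)\le G\omega+\psi(\langle g_t,x_t-x\rangle)+\tfrac92\delta GD\le\psi(\langle g_t,x_t-x\rangle)+5\delta GD .$$
Summing over $t$ and adding the coupling error proves the first claim.

For $L$-smooth losses,
$$\|g_t-g_{t-1}\|\le\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|+L\|x_t-x_{t-1}\|+\delta LD+2\delta G .$$
Square, apply Cauchy–Schwarz to the four terms, and sum using $T\delta^2\le1$. This gives $\Gamma\le4(\mathbb EV_T+G^2)+4L^2Y+4L^2D^2+16G^2$, which is the second claim. ∎

## B Analysis of the estimator and of `D-ONS`

### B.1 Proofs of Lemma 3.2 and Corollary 3.3

**Proof of Lemma 3.2.** We may assume $r\ne0$. Put $v=A^{-1/2}r$ and $\hat v=A^{-1/2}\hat r=qPv$, so that $\nu=\|v\|^2$ and $s=\|\hat v\|^2$. Since $\mathbb EP=I/q$, the estimate is unbiased.

Let $X=\|Pv\|^2/\nu$. This variable has the $\operatorname{Beta}(\frac m2,\frac{d-m}2)$ distribution, and equals $1$ if $m=d$. Hence
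$$\mathbb EX=\frac1q,\qquad \mathbb EX^2=\frac{m(m+2)}{d(d+2)}\le\frac3{q^2},\qquad \mathbb EX^3=\frac{m(m+2)(m+4)}{d(d+2)(d+4)}\le\frac{15}{q^3}.$$
We have $s=q^2\nu X$ and $\langle\hat v,v\rangle=q\nu X$. The claims about $\mathbb Es$ and $\mathbb Es^2$ follow.

The matrix $\mathbb E[\hat v\hat v^\top]$ commutes with every orthogonal map that fixes $v$. It therefore has the form $a\,vv^\top+b\nu I$. Its trace and its quadratic form at $v$ give
$$a+db=q,\qquad a+b=q\,\frac{m+2}{d+2}.$$
Solving gives the stated value of $a$ and $b=(q-a)/d$. Multiplying on both sides by $A^{1/2}$ proves (4). The covariance bound follows because $1\le a\le2$.

The matrix $\mathbb E[s\,\hat v\hat v^\top]$ has the same symmetry. Its eigenvalue along $v$ is $q^4\nu^2\,\mathbb EX^3\le15q\nu^2$. Its eigenvalue on $v^\perp$ is at most
$$\frac{\mathbb Es^2}{d-1}\le\frac{6q^2\nu^2}{d}\le6q\nu^2 .$$
This proves the last claim of (5). ∎

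**Proof of Corollary 3.3.** We have $M=\eta(\hat v\hat v^\top-\kappa sI)$ and $\kappa q=(q-\frac12)/d$. By (4),
$$\mathbb EM=\eta\Big(a\,vv^\top-\frac{a-\frac12}{d}\,\nu I\Big).$$
Parts (a) and (b) follow from $1\le a\le2$. For (c), note that $M^2\preceq\eta^2(s\,\hat v\hat v^\top+\kappa^2s^2I)$. By (5), its expectation is at most $\eta^2\nu^2(15q+3q^2/d^2)I\preceq18q\eta^2\nu^2I$. ∎

### B.2 Proof of Theorem 3.4

Consider any run of Algorithm 1 in the directional game, and fix $x\in\mathcal K$. Write
$$w_t=x_t-x,\qquad \Delta_t=x_{t+1}-x_t,\qquad r_t=g_t-h_t,\qquad \nu_t=\|r_t\|^2_{A_t^{-1}} .$$
Let $\mathbb E_t$ denote expectation over $P_t$, conditionally on the past and on $g_t$. We will use $\|h_t\|\le G$, $\|r_t\|\le2G$ and
$$\varepsilon:=\eta GD\le1/512 .$$

All sums below run over $t=1,\dots,T$. Three quantities describe the metric:
$$S=\eta\sum\mathbb E\nu_t,\qquad N=\sum\mathbb EJ_t,\qquad W=\sum\mathbb E\Big[\|r_t\|^2-\frac{\nu_t}{4d}\operatorname{tr}A_t\Big].$$
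Three more involve the comparator:
$$Q=\sum\mathbb E\langle g_t,w_t\rangle^2,\qquad R=\sum\mathbb E\langle r_t,w_t\rangle^2,\qquad Z=\frac1d\sum\mathbb E\big[\nu_t\|w_t\|_{A_t}^2\big].$$

We need three lemmas, proved in Appendices B.3–B.5. The first controls the metric.

**Lemma B.1.** *In every round, $A_t\succ0$, $\operatorname{tr}A_t^{-1}\le2d/\lambda$ and $A_{t+1}\succeq B_t\succeq A_t/2$. For fixed $T$, all variables of the algorithm are bounded. Moreover, for every $z\ge\max\{0,\,2\eta W/(d\lambda)\}$,*
$$N\le1+3S/d,\qquad S/d\le15+6\log(1+z).$$

The second bounds the error of the predictor, net of the discount.

**Lemma B.2.** $W\le\min\{4G^2T,\ 3(G^2+\Gamma)/\mu^2\}$.

The metric is built from the residuals $r_t$, whereas (2) supplies curvature along $g_t$. The third lemma connects the two.

**Lemma B.3.** $R-Z/4\le16Q+24G^2Y/\mu^2$.

Put $\bar A_t=A_t+\lambda I$. The optimality condition for Step 6 gives
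$$\langle\hat r_t+h_{t+1},w_{t+1}\rangle\le\tfrac12\|w_t\|^2_{\bar A_{t+1}}-\tfrac12\|w_{t+1}\|^2_{\bar A_{t+1}}-\tfrac12\|\Delta_t\|^2_{\bar A_{t+1}} .$$
We combine this with the identity
$$\langle\hat r_t+h_t,w_t\rangle=\langle\hat r_t+h_{t+1},w_{t+1}\rangle-\langle\hat r_t,\Delta_t\rangle+\langle h_t,w_t\rangle-\langle h_{t+1},w_{t+1}\rangle$$
and with the bound
$$-\langle\hat r_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2_{A_{t+1}}\le\tfrac12\|\hat r_t\|^2_{A_{t+1}^{-1}}\le s_t ,$$
which uses $A_{t+1}\succeq A_t/2$. Summing over $t$, with $\bar A_1=2\lambda I$ and $h_1=0$, gives
$$\sum\langle\hat r_t+h_t,w_t\rangle\le\lambda D^2+GD+\sum s_t+\frac12\sum w_t^\top(A_{t+1}-A_t)w_t-\frac\lambda2\sum\|\Delta_t\|^2 .$$

The vector $w_t$ is fixed before $P_t$ is drawn. Taking expectations and using Lemma 3.2 and Corollary 3.3(a), we obtain
$$\sum\mathbb E\langle g_t,w_t\rangle\le\lambda D^2\Big(1+\frac N2\Big)+GD+\frac{qS}{\eta}+\eta\Big(R-\frac Z4\Big)-\frac\lambda2Y.\tag{10}$$

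By (6), we have $16\eta\le\gamma/2$ and
$$\frac{24\eta G^2}{\mu^2}=55296\,\varepsilon^2\,\frac qd\,\lambda\le\frac\lambda4 .$$
Lemma B.3 thus gives $\eta(R-Z/4)\le\frac\gamma2Q+\frac\lambda4Y$. Substitute this into (10), along with $\lambda D^2=dq/\eta$, $GD\le dq/(2\eta)$ and $N\le1+3S/d$. Moving $\frac\gamma2Q$ to the left gives
$$\sum\mathbb E\,\psi(\langle g_t,w_t\rangle)\le\frac{dq}{\eta}\Big(2+\frac{5S}{2d}-\frac{Y}{4D^2}\Big).$$

Next, $2\eta W/(d\lambda)=2\eta^2D^2W/(d^2q)$. By Lemma B.2 and (6), this is at most
$$z:=\gamma^2D^2\min\Big\{\frac{mG^2T}{d^3},\ \frac{G^2+\Gamma}{dm}\Big\}.$$
Apply Lemma B.1 with this $z$. Since $x$ was arbitrary,
$$\mathcal R\le\frac{256\,d^2}{m\gamma}\Big(40+15\log(1+z)-\frac{Y}{4D^2}\Big).\tag{11}$$
Lemma 3.1 adds at most $6GD\le3/\gamma$. The first term of the minimum in $z$ then gives (7).

For (8), let $K=\gamma^2D^2(\mathbb EV_T+L^2D^2)/(dm)$. The bound on $\Gamma$ in Lemma 3.1, together with $21\gamma^2G^2D^2/(dm)\le3$, gives
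$$1+z\le4+4K+4KY/D^2\le4(1+K)(1+Y/D^2).$$
Finally, $15\log(1+u)-u/4\le15\log60$ for all $u\ge0$. So the dependence on $Y$ in (11) contributes only a constant inside the parentheses, and (8) follows. ∎

### B.3 Proof of Lemma B.1

Let $\tau_t=\operatorname{tr}A_t^{-1}$. Write $B_t=A_t^{1/2}(I+M_t)A_t^{1/2}$, as in Corollary 3.3.

*Deterministic bounds.* Suppose that $A_t\succ0$ and $\tau_t\le2d/\lambda$, as is the case for $t=1$. Then $s_t\le q^2\nu_t\le4q^2G^2\tau_t$, so
$$\kappa\eta s_t\le\frac{8q^2\eta G^2}{\lambda}=\frac{8q}{d}\,\varepsilon^2\le\frac12 .$$
Hence $M_t\succeq-I/2$ and $B_t\succeq A_t/2\succ0$.

If $J_t=0$, then $\tau_{t+1}=\operatorname{tr}B_t^{-1}\le2d/\lambda$. If $J_t=1$, then $\tau_{t+1}\le d/\lambda$ while $\operatorname{tr}B_t^{-1}>2d/\lambda$. This completes the induction, and shows that in both cases
$$\tau_{t+1}\le\operatorname{tr}B_t^{-1}-J_t\,d/\lambda.\tag{12}$$
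Since $s_t$ is bounded and $A_{t+1}\preceq(1+\eta s_t)A_t+\lambda I$, all variables are bounded for fixed $T$.

*The trace of the inverse.* For $u\ge-\frac12$ we have $(1+u)^{-1}\le1-u+2u^2$. Apply this to $M_t$ and use Corollary 3.3(b, c):
$$\mathbb E_t\operatorname{tr}B_t^{-1}\le\tau_t-\eta\|A_t^{-1}r_t\|^2+\frac{3\eta\nu_t}{2d}\,\tau_t+36q\eta^2\nu_t^2\,\tau_t .$$
By Cauchy–Schwarz, $\nu_t\le2G\|A_t^{-1}r_t\|$. Using also $\tau_t\le2d/\lambda$, we get
$$\mathbb E_t\operatorname{tr}B_t^{-1}\le\tau_t+\frac{3\eta\nu_t}{\lambda}-\frac{\eta\nu_t^2}{G^2}\Big(\frac14-72\varepsilon^2\Big)\le\tau_t+\frac{3\eta\nu_t}{\lambda}-\frac{\eta\nu_t^2}{8G^2}.$$
Combine this with (12) and sum over $t$. Since $\tau_1=d/\lambda$ and $\tau_{T+1}\ge0$,
$$\frac d\lambda N+\frac{\eta}{8G^2}\sum\mathbb E\nu_t^2\le\frac{d+3S}{\lambda}.$$
This proves $N\le1+3S/d$. It also gives
$$dq\,\eta^2\sum\mathbb E\nu_t^2\le8\varepsilon^2(d+3S).\tag{13}$$

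*The log-determinant.* For $u\ge-\frac12$ we have $\log(1+u)\ge u-u^2$. Repairs only increase the determinant. So Corollary 3.3(b, c) gives
$$\mathbb E_t\log\det A_{t+1}-\log\det A_t\ge\frac{\eta\nu_t}{2}-18dq\,\eta^2\nu_t^2 .$$
Summing and using (13),
$$\mathbb E\log\det(A_{T+1}/\lambda)\ge\frac S2-144\varepsilon^2(d+3S)\ge\frac{S-d}{3}.\tag{14}$$

For an upper bound, put $y=S/d$ and take traces in Corollary 3.3(a):
$$\mathbb E\operatorname{tr}A_{T+1}\le d\lambda(1+N)+2\eta W\le d\lambda(2+3y+z).$$
By the AM–GM and Jensen inequalities, the left side of (14) is at most $d\log(2+3y+z)$. Therefore
$$y\le1+3\log(2+3y)+3\log(1+z).$$
The tangent bound $\log u\le u/18+\log18-1$ gives $3\log(2+3y)\le y/2+6.1$. Rearranging yields $y\le15+6\log(1+z)$. ∎

### B.4 Proof of Lemma B.2

The first bound follows from $\|r_t\|\le2G$.

For the second, note that $\operatorname{clip}_G$ is the Euclidean projection onto a ball that contains $g_t$. Hence $\|g_t-h_{t+1}\|\le\|r_t-\mu\hat r_t\|$. By (5),
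$$\mathbb E_t\|g_t-h_{t+1}\|^2\le\big((1-\mu)^2+\mu^2\big)\|r_t\|^2+\frac{\mu^2q}{d}\,\nu_t\operatorname{tr}A_t .$$
Set $g_{T+1}=g_T$. Young's inequality gives
$$\|r_{t+1}\|^2\le\Big(1+\frac\mu2\Big)\|g_t-h_{t+1}\|^2+\frac3\mu\|g_{t+1}-g_t\|^2 .$$
Since $\mu\le\frac14$, we have $(1+\frac\mu2)((1-\mu)^2+\mu^2)\le1-\mu$. Take expectations, sum over $t$, and use $\|r_1\|\le G$:
$$\sum\mathbb E\|r_t\|^2\le\frac{G^2}{\mu}+\frac{3\Gamma}{\mu^2}+\frac{2\mu q}{d}\sum\mathbb E[\nu_t\operatorname{tr}A_t].$$
The claim follows because $2\mu q\le\frac14$. ∎

### B.5 Proof of Lemma B.3

Let $H=\sum\mathbb E\langle h_t,w_t\rangle^2$, so that $R\le2Q+2H$.

Clipping multiplies a vector by a scalar in $[0,1]$. Hence $\langle h_{t+1},w_t\rangle^2\le\langle h_t+\mu\hat r_t,w_t\rangle^2$. The inner product on the right has conditional mean $(1-\mu)\langle h_t,w_t\rangle+\mu\langle g_t,w_t\rangle$. Convexity of the square and the covariance bound in (5) give
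$$\mathbb E_t\langle h_{t+1},w_t\rangle^2\le(1-\mu)\langle h_t,w_t\rangle^2+\mu\langle g_t,w_t\rangle^2+\mu^2\langle r_t,w_t\rangle^2+\frac{\mu^2q}{d}\,\nu_t\|w_t\|^2_{A_t}.$$
Since $w_{t+1}=w_t+\Delta_t$ and $\|h_{t+1}\|\le G$, Young's inequality gives
$$\langle h_{t+1},w_{t+1}\rangle^2\le\Big(1+\frac\mu2\Big)\langle h_{t+1},w_t\rangle^2+\frac{3G^2}{\mu}\|\Delta_t\|^2 .$$
Take expectations and sum over $t$. Because $h_1=0$, the left sides add up to at least $H$. Thus
$$H\le\Big(1-\frac\mu2\Big)H+\mu\Big(1+\frac\mu2\Big)(Q+\mu R+\mu qZ)+\frac{3G^2Y}{\mu}.$$
It follows that $H\le3(Q+\mu R+\mu qZ)+6G^2Y/\mu^2$, and hence
$$R\le8Q+6\mu R+6\mu qZ+12G^2Y/\mu^2 .$$
The lemma follows from $6\mu\le\frac12$ and $12\mu q=\frac14$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 4.1

Put $\beta=\alpha GD\le1$. We construct losses on the unit ball that are $1$-Lipschitz, $\frac\beta2$-exp-concave and $\frac19$-smooth. Replacing each loss $f$ by $x\mapsto\frac{GD}{2}f(2x/D)$ then gives the required class on the ball of diameter $D$, and multiplies the regret by $GD/2$.

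We draw the losses at random. By conditioning on the learner's internal randomness, we may assume that the learner is deterministic.

*The losses.* Let $\xi_0,\dots,\xi_T$ be independent with density $p(\xi)\propto(1-\|\xi\|^2)_+^2$. Define
$$\theta=\frac{\rho}{18}(2e_1+\xi_0),\qquad c_t=\theta+\frac{\xi_t}{6},\qquad f_t(x)=-\langle c_t,x\rangle+\frac\beta2\langle c_t,x\rangle^2,$$
where $e_1$ is the first coordinate vector. Then $\rho/18\le\|\theta\|\le\rho/6$ and $\|c_t\|\le\frac13$.

On $[-\frac13,\frac13]$, the function $\varphi(v)=-v+\beta v^2/2$ satisfies $|\varphi'|\le\frac43$ and $\varphi''=\beta\ge\frac\beta2(\varphi')^2$. So the losses have the three stated properties.

*Regret controls an estimation error.* The covariance of $\xi_t/6$ is $\sigma^2I$, with $\sigma^2\le1/(36d)$. Given $\theta$, the expected loss is
$$F(x)=-\langle\theta,x\rangle+\frac\beta2\big(\sigma^2\|x\|^2+\langle\theta,x\rangle^2\big).$$
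At $u=u(\theta)=\theta/\|\theta\|$, its gradient is
$$\nabla F(u)=-\big(\|\theta\|-\beta\sigma^2-\beta\|\theta\|^2\big)u .$$
Since $\rho\ge\beta/d$, we have $\beta\sigma^2\le\rho/36\le\|\theta\|/2$. Also $\beta\|\theta\|^2\le\|\theta\|/6$. So the scalar in parentheses is at least $\|\theta\|/3\ge\rho/54$. By convexity, for every $x$ in the unit ball,
$$F(x)-F(u)\ge\frac{\rho}{54}\big(1-\langle u,x\rangle\big)\ge\frac{\rho}{108}\|x-u\|^2 .$$

Let $\bar y_t$ be the average of the queries in round $t$. These queries are chosen before $\xi_t$ is used. By Jensen's inequality,
$$\mathbb E\Big[\frac1{m+1}\sum_{i=0}^mf_t(y_t^i)-f_t(u)\Big]\ge\frac{\rho}{108}\,\mathbb E\|\bar y_t-u\|^2.\tag{15}$$

*The information in one round.* Let
$$\chi_j=-\nabla\log p(\xi_j)=\frac{4\xi_j}{1-\|\xi_j\|^2}.$$
This vector is rotationally symmetric. Since $\|\xi_j\|^2\sim\operatorname{Beta}(d/2,3)$, we have $\mathbb E\|\chi_j\|^2=2d(d+4)\le6d^2$.

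The joint density of $(\theta,c_1,\dots,c_{t-1})$ is continuously differentiable. Its support in $\theta$ is compact and avoids the origin. Its logarithmic gradient in $\theta$ is
$$-\frac{18}{\rho}\chi_0+6\sum_{j=1}^{t-1}\chi_j .$$
The point $\bar y_t$ is a function of $c_1,\dots,c_{t-1}$ alone. Integration by parts in $\theta$ therefore gives
$$\mathbb E\Big\langle\bar y_t-u,\ -\frac{18}{\rho}\chi_0+6\sum_{j=1}^{t-1}\chi_j\Big\rangle=\mathbb E\operatorname{div}u(\theta)=\mathbb E\frac{d-1}{\|\theta\|}\ge\frac{3d}{\rho}.\tag{16}$$

For $j\ge1$, let $\Pi_j$ project onto the span of the queries in round $j$. It has rank at most $m+1$ and is determined by $\xi_0,\dots,\xi_{j-1}$.

Replace $\xi_j$ by its reflection $(2\Pi_j-I)\xi_j$, leaving every other $\xi_i$ fixed. This preserves the joint law and does not change $\theta$. It does not change any query or observed value either, because round $j$ sees $c_j$ only through $\Pi_jc_j$. But it reverses the sign of $(I-\Pi_j)\chi_j$. Hence
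$$\mathbb E\langle\bar y_t-u,(I-\Pi_j)\chi_j\rangle=0,$$
and (16) remains true with each $\chi_j$, $j\ge1$, replaced by $\Pi_j\chi_j$.

The vectors $\chi_0,\Pi_1\chi_1,\Pi_2\chi_2,\dots$ are martingale differences, and
$$\mathbb E\|\Pi_j\chi_j\|^2\le\frac{m+1}{d}\cdot6d^2\le12md .$$
Cauchy–Schwarz now gives
$$\mathbb E\|\bar y_t-u\|^2\ge\frac{9d^2/\rho^2}{1944\,d^2/\rho^2+432\,md\,(t-1)}\ge\frac{1}{216\,\big(1+m\rho^2(t-1)/d\big)}.$$

*Summing over rounds.* Substitute this into (15) and bound the sum below by an integral. The expected regret against $u(\theta)$ is at least
$$\frac{1}{108\cdot216}\cdot\frac{d}{m\rho}\log\Big(1+\frac{m\rho^2T}{d}\Big).$$
This holds for each value of the learner's internal randomness, and so also on average over it. For each loss sequence, the best fixed point does at least as well as $u(\theta)$. Hence some fixed sequence has at least this expected regret. Rescaling completes the proof. ∎

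### C.2 Proof of Corollary 4.2

*Upper bounds in (1).* The bound $GDT$ holds for every learner.

For the second term, run projected gradient descent in the directional game with the estimates $qP_tg_t$ and step size $D/(G\sqrt{qT})$. These estimates are unbiased, with second moment at most $qG^2$. The standard analysis gives $\mathbb E\sum_t\langle g_t,x_t-x\rangle\le GD\sqrt{qT}$. Since $\psi(u)\le u$, Lemma 3.1 gives regret at most $7GD\sqrt{dT/m}$.

The third term is (7) with $\gamma=\alpha/2$.

*Lower bound in (1).* Let $\rho_0=\sqrt{d/(mT)}$. We apply Theorem 4.1 in three cases.

- If $\rho_0\ge1$, take $\rho=1$. Since $\log(1+v)\ge v\log2$ on $[0,1]$, the regret is $\Omega(GDT)$.
- If $\alpha GD/d\le\rho_0<1$, take $\rho=\rho_0$. The regret is $\Omega(GD\sqrt{dT/m})$.
- If $\rho_0<\alpha GD/d$, take $\rho=\alpha GD/d$. Then $v=m\alpha^2G^2D^2T/d^3>1$, so $\log(1+v)\ge\frac12\log(e+v)$. The regret is $\Omega\big(\frac{d^2}{\alpha m}\log(e+v)\big)$.

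In each case the regret is at least a constant times the minimum in (1).

*Bounded variation.* Put $X=\alpha^2D^2V\ge d^6\ge64$. The upper bound follows from (8), because $\alpha LD^2\le\alpha GD\le1$.

For the lower bound, let $T_0=\lfloor V/(4G^2)\rfloor\le T$. Since $V\ge64G^2$, we have $T_0\ge V/(8G^2)$. Use the losses of Theorem 4.1 with $\rho=\alpha GD/d$ for $T_0$ rounds, and the zero loss afterwards. Then $V_T\le4G^2T_0\le V$, and the regret is at least
$$c\,\frac{d^2}{\alpha m}\log\Big(1+\frac{X}{8d^3}\Big)\ge c\,\frac{d^2}{\alpha m}\log\Big(1+\frac{\sqrt X}{8}\Big)=\Omega\Big(\frac{d^2}{\alpha m}\log X\Big).\qquad∎$$
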